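# Hierarchical Federated Learning: Hexagonal Cells Minimize the Mobility Penalty up to a Load Ratio of 3 + 2√3

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL), a user who leaves its cell during local training loses its update. Dong, Yang, Feng and Sun showed that this loss amplifies data heterogeneity through the sum $\sum_m(1/p_m-1)$, where $p_m$ is the staying probability of cell $m$. We ask which division of the service area minimizes that sum. Under fluid-flow mobility, this is a honeycomb problem for perimeter-to-area ratios, in which cells may be unequal, non-convex and disconnected. Suppose that no edge server carries more than $\beta$ times the average load. We prove that regular hexagons are asymptotically optimal at every user speed if and only if $\beta\le 3+2\sqrt3$. Above this threshold, for slow users, it is better to cut off the corners of the hexagons and pool them into a few large cells. The proof is elementary and contains the asymptotic form of Hales's honeycomb theorem as the case of equal loads.**

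## I. Introduction

In HFL, edge servers average the models of nearby users, and a cloud server periodically averages the edge models. When users move, an edge server hears back only from those who stayed in its cell. Dong, Yang, Feng and Sun [1] quantified this loss. Their convergence bound multiplies the heterogeneity and gradient noise of cell $m$ by $1/p_m-1$ and sums over the cells. We call

$$\Lambda=\sum_{m=1}^M\Big(\frac1{p_m}-1\Big)\tag{1}$$

the *mobility penalty*.

The staying probabilities are given in [1], but they depend on where the operator draws the cell boundaries. Which layout minimizes $\Lambda$? The traditional candidate is the hexagonal grid, which minimizes the number of handovers among layouts with equal cells. That fact does not settle the question. Each cell enters (1) through its handovers *per user*, so a boundary is cheaper when it belongs to a large cell. Unequal cells might exploit this.

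We determine exactly how much inequality is needed. The contributions are as follows.

1) If no cell exceeds $3+2\sqrt3\approx6.46$ times the average area, the hexagonal layout minimizes $\Lambda$ asymptotically, at every speed. No convexity or connectedness is assumed.
2) For every larger bound on the areas, an explicit layout beats the hexagons at all sufficiently small speeds.
3) The main tool is an isoperimetric inequality that charges the shared and free parts of a boundary differently. It gives a self-contained proof that does not invoke the honeycomb theorem.

### A. Related Works

*1) Federated Learning with Mobile Users:* The analysis in [1] builds on the mobility model of [2] and the divergence decomposition of [3]. The benefit of mixing data across cells is studied in [4], and learning over a given cellular deployment in [5]. These works take the cells as fixed. We know of no work that optimizes their geometry for (1).

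*2) Honeycomb Theorems:* Hexagons minimize total perimeter among cells of equal area. This is due to Fejes Tóth for convex cells [6] and to Hales in general [7], with perturbative extensions to almost equal areas in [8], [9].

Perimeter-to-area ratios have been studied for Cheeger clusters, which may leave part of the region uncovered. Caroccia [10] conjectured that hexagons with rounded corners minimize the sum of the ratios. The version with convex cells is proved in [11], and the version with the largest ratio in [12]; see [13] for a spectral analogue. At unit area per cell, the constant in these problems is $12^{1/4}+\sqrt\pi\approx3.634$, and the isoperimetric inequality gives $2\sqrt\pi\approx3.545$. Neither reaches the hexagon's ratio $2\cdot12^{1/4}\approx3.722$, which is the constant obtained here.

We borrow several ideas. Trading signed areas between neighbors while charging for sides is Hales's method [7]. Attaching circular arcs to chords is the classical argument for cyclic polygons. The ratio $2/\sqrt3$ plays a similar role in Fejes Tóth's treatment of circle packings [6]. The instability above the threshold is the $60^\circ$ criterion for a second phase to spread along grain junctions [14].

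## II. System Model

### A. Network Setup

There are $N$ users, $M$ edge servers and one cloud server. The users are uniformly distributed over a square $\Omega$. We choose the unit of length so that $|\Omega|=M$. A *layout* is a partition of $\Omega$ into cells $E_1,\dots,E_M$ of positive area. Server $m$ serves $N_m=N|E_m|/M$ users, so $|E_m|$ is its load relative to the average.

### B. Federated Model Training

Training follows [1]. In each edge interval, user $n$ takes $\tau_{\mathrm e}$ gradient steps of size $\eta$ on an $L$-smooth loss $F_n$ and obtains $\boldsymbol v_n$. Server $m$ averages the results of a uniformly random set of $p_mN_m$ staying users. As in [1], user counts are identified with their means, and $N_m\ge2$. The cloud aggregates every $\tau_{\mathrm c}$ edge intervals.

Let $\bar{\boldsymbol w}_m$ be the average over the staying users, and $\bar{\boldsymbol v}_m$ the average over the set $\mathcal N_m$ of all users of the cell. By [1, Lemma 1],

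$$\mathbb E\|\bar{\boldsymbol w}_m-\bar{\boldsymbol v}_m\|^2=\frac{1/p_m-1}{N_m(N_m-1)}\sum_{n\in\mathcal N_m}\|\boldsymbol v_n-\bar{\boldsymbol v}_m\|^2.\tag{2}$$

Suppose the gradient noise is at most $\sigma^2$ and all downward divergences are at most $\bar\epsilon^2$. Then the terms of the bound in [1, Theorem 1] that involve mobility total at most

$$\frac{4\eta L}{N}(\sigma^2+6\tau_{\mathrm e}\bar\epsilon^2)\Lambda+\frac{16\eta^2L^2\tau_{\mathrm c}\tau_{\mathrm e}\sigma^2}{N}(\Lambda+M-1).\tag{3}$$

### C. User Mobility Model

We use the fluid-flow model [15]. Users with speed $v$ and isotropic directions pass from cell $i$ to cell $j$ at rate $v\ell_{ij}/(\pi|E_i|)$ per user, where $\ell_{ij}$ is the length of the common boundary. These rates define a Markov chain whose stationary distribution is proportional to area.

An update is lost if a handover occurs during the edge interval. Let $\delta$ be the distance traveled in one interval, and let $\operatorname{Per}_\Omega$ denote perimeter in the interior of $\Omega$. Then

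$$p_m=e^{-\delta h_m/\pi},\qquad h_m=\frac{\operatorname{Per}_\Omega(E_m)}{|E_m|},\qquad \Lambda=\sum_m\big(e^{\delta h_m/\pi}-1\big).\tag{4}$$

Throughout,

$$\kappa=12^{1/4},\qquad \beta_*=3+2\sqrt3,\qquad \gamma=\frac1{\beta_*}=\frac2{\sqrt3}-1,\qquad R_0=1+\gamma=\frac{\kappa^2}3 .$$

A regular hexagon of unit area has perimeter $2\kappa$.

### D. Illustration of the Threshold

At a vertex of the hexagonal grid, cut out an equilateral triangle of small circumradius $r$. The three hexagons together lose perimeter $(6-3\sqrt3)r=3\sqrt3\gamma r$, and their areas change by $O(r^2)$. If the triangle is given to a cell of area $\beta$, it adds $3\sqrt3r/\beta$ to that cell's ratio.

To first order, the cut pays exactly when $\beta>\beta_*$. The main task is to show that no other rearrangement, however drastic, pays earlier.

## III. Optimality Analysis

**Assumption 1 (Polygonal Cells):** *Each cell is a finite union of polygons.*

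The number of polygons and sides is unrestricted, so curved layouts can be approximated arbitrarily well.

**Assumption 2 (Bounded Load):** *For a given $\beta\ge1$, every cell satisfies $|E_m|\le\beta$.*

We first note that $\Lambda$, besides appearing in the bound (3), measures an actual error.

**Lemma 1:** *Let $F_n(\boldsymbol w)=\frac L2\|\boldsymbol w-\boldsymbol c_n\|^2$, with exact gradients and a uniformly random placement of users. Put $\zeta^2=\frac1N\sum_n\|\boldsymbol c_n-\bar{\boldsymbol c}\|^2$, where $\bar{\boldsymbol c}$ is the mean of the $\boldsymbol c_n$. Then*

$$\sum_m\frac{N_m}N\,\mathbb E\|\bar{\boldsymbol w}_m-\bar{\boldsymbol v}_m\|^2=\frac{\big(1-(1-\eta L)^{\tau_{\mathrm e}}\big)^2\zeta^2}{N-1}\,\Lambda .$$

*Proof:* See Appendix A. ■

We now turn to geometry. A *marked curve* is an oriented, closed, piecewise smooth curve with $k\ge0$ non-overlapping marked arcs, each with distinct endpoints. The marked arcs will be contacts with neighboring cells. We use the following notation.

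- $\ell_c$ is the marked length, $\ell_f$ is the remaining (free) length, and $\ell=\ell_c+\ell_f$.
- $x_e$ is the signed area enclosed by marked arc $e$ and its chord. We put $X=\sum_ex_e$ and $Y=\sum_e|x_e|$.
- $B$ is the signed area after all marked arcs are replaced by their chords. The curve itself has signed area $B+X$.

Reflect every arc with $x_e<0$ in its chord. The isoperimetric inequality for signed area then gives

$$\ell^2\ge4\pi(B+Y).\tag{5}$$

The next lemma also accounts for the number of contacts. With $y_+=\max(y,0)$, define

$$C(R,\mu)=2\int_0^1\Big(R\sqrt{1-u^2}-\sqrt{1-\mu^2u^2}\Big)_+du .\tag{6}$$

**Lemma 2:** *Let $1\le R\le5/4$ and $0\le\mu\le1/2$. Every marked curve with $B>0$ satisfies*

$$(\ell_c+R\ell_f)^2\ge4(RB+\mu Y)\big(\pi R-kC(R,\mu)\big).\tag{7}$$

*Proof:* See Appendix B. ■

For $R=R_0$ and $\mu=0$, equality holds for a regular hexagon with its six sides marked. This is how the constant $\beta_*$ enters the lower bound.

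**Lemma 3:** *Let $b=0.054$ and $0<a\le3$. For a marked curve of signed area at least $a$, put*

$$g=\frac\ell a+\kappa a-3\kappa+\gamma\ell_f+b(k-6).\tag{8}$$

*Then $g+\kappa X\ge0$ or $g+bk-\gamma\ell_c\ge0$.*

*Proof:* See Appendix C. ■

The terms $\kappa X$ in the first alternative cancel between neighbors. The second alternative allows the cell to be deleted in an induction. Together they give an inequality for all finite families of cells.

**Lemma 4:** *Let $E_1,\dots,E_M$ be finite unions of polygons with disjoint interiors and $0<|E_m|\le\beta_*$. Let $U$ be their union. Then*

$$\sum_{m=1}^M\Big(\frac{\operatorname{Per}(E_m)}{|E_m|}+\kappa|E_m|\Big)+\gamma\operatorname{Per}(U)\ge3\kappa M.\tag{9}$$

*Proof:* See Appendix D. ■

**Remark 1:** *For unit areas, (9) and $\operatorname{Per}(U)\ge2\sqrt{\pi M}$ show that the total boundary length $\frac12\big(\sum_m\operatorname{Per}(E_m)+\operatorname{Per}(U)\big)$ is at least $\kappa M+1.498\sqrt M$. The leading term is Hales's [7]. The coefficient of $\sqrt M$ improves the value $\sqrt\pi-\kappa/2\approx0.84$ of Heppes and Morgan [16].*

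It remains to construct layouts.

**Lemma 5:** *There are layouts with all areas equal to one and $\Lambda/M\to e^{2\kappa\delta/\pi}-1$ as $M\to\infty$. For each $\beta>\beta_*$, there are a number $\bar h<2\kappa$ and layouts satisfying Assumption 2 for which $\lim_M\Lambda/M=\bar h\delta/\pi+O(\delta^2)$ as $\delta\to0$.*

*Proof:* See Appendix E. ■

Combining Lemmas 4 and 5 gives the main result.

**Theorem 1:** *Let $\Lambda_M(\beta,\delta)$ be the infimum of $\Lambda$ over layouts satisfying Assumptions 1 and 2.*

*(i) If $\beta\le3+2\sqrt3$, then for all $M$ and all $\delta>0$,*

$$\frac{\Lambda_M(\beta,\delta)}M\ge\exp\Big(\frac\delta\pi\Big(2\kappa-\frac{65}{\sqrt M}\Big)\Big)-1 .$$

*Consequently $\Lambda_M(\beta,\delta)/M\to e^{2\kappa\delta/\pi}-1$, the value of the hexagonal layout.*

*(ii) If $\beta>3+2\sqrt3$, then for all sufficiently small $\delta>0$,*

$$\limsup_{M\to\infty}\frac{\Lambda_M(\beta,\delta)}M<e^{2\kappa\delta/\pi}-1 .$$

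*Proof:* See Appendix F. ■

**Remark 2:** *Part (i) applies whenever the range of each server is at most $2.3$ times the circumradius of the unit hexagon, because a disc of that radius has area below $\beta_*$. Hexagons then asymptotically minimize both (3) and the error in Lemma 1. We do not claim that $\Lambda$ ranks layouts by the true error of the cloud model for every loss.*

## IV. Numerical Examples

For slow users, $\Lambda/M\approx\bar h\delta/\pi$, where $\bar h$ is the mean of the $h_m$. The table lists $\bar h$ in the limit of large $M$. The last three rows evaluate formula (19) for the layout in which each large cell pools $q$ corner triangles. They are not claimed to be optimal.

| Layout | $\beta$ | $\bar h$ |
|---|---|---|
| Equilateral triangles | 1 | 4.559 |
| Squares | 1 | 4.000 |
| Regular hexagons | 1 | 3.722 |
| Pooled corners, $q=6400$ | 10 | 3.712 |
| Pooled corners, $q=4000$ | 20 | 3.689 |
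| Pooled corners, $q=7000$ | 50 | 3.669 |

These gains over the hexagons are below two percent and require highly fragmented cells.

## V. Conclusion

We treated the staying probabilities of HFL as the outcome of a layout decision. Hexagonal cells asymptotically minimize the resulting mobility penalty at every speed exactly when the permitted load ratio is at most $3+2\sqrt3$. The result assumes a uniform user density and isotropic motion. It does not identify the optimal layout above the threshold.

## Appendix A: Proof of Lemma 1

All users of a cell start from the same model. Hence $\boldsymbol v_n-\bar{\boldsymbol v}_m=(1-(1-\eta L)^{\tau_{\mathrm e}})(\boldsymbol c_n-\bar{\boldsymbol c}_m)$, where $\bar{\boldsymbol c}_m$ is the mean over $\mathcal N_m$. Since $\mathcal N_m$ is a uniform sample without replacement,

$$\mathbb E\,\frac1{N_m-1}\sum_{n\in\mathcal N_m}\|\boldsymbol c_n-\bar{\boldsymbol c}_m\|^2=\frac{N\zeta^2}{N-1}.$$

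Substitute into (2), multiply by $N_m/N$ and sum over $m$. ■

## Appendix B: Proof of Lemma 2

For $k=0$, (7) is the isoperimetric inequality. If $Y>2B$, then $(R^2-1)B\le\frac9{16}B\le\frac38Y\le(1-R\mu)Y$. Thus $B+Y\ge R(RB+\mu Y)$, and (5) implies (7). So assume $k\ge1$ and $Y\le2B$.

*Step 1: One arc.* For $d>0$ and $0\le c\le2/d$, put $\psi_c(d)=\int_0^d\sqrt{1-c^2u^2/4}\,du$. We claim that a curve of length $s$, chord length $d$ and signed area $x$ satisfies

$$s-c|x|\ge\psi_c(d)\qquad\text{whenever }c^2|x|\le\pi/2,\tag{10}$$

with equality for the minor circular arc of curvature $c$.

This is clear for $c=0$. For $c>0$, both sides equal $(\varphi+\sin\varphi\cos\varphi)/c$ on that arc, where $\sin\varphi=cd/2$. By Dido's theorem, a circular arc is shortest for given $d$ and $|x|$, so it suffices to consider circular arcs.

Along the family of circular arcs over the chord, $ds/d|x|$ is the curvature. The curvature rises from $0$ to $2/d$ and then falls. Hence $s-c|x|$ decreases until the minor arc of curvature $c$, and then increases until the major arc of curvature $c$. The major arc has area at least $\pi/(2c^2)$, which proves (10).

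*Step 2: Choice of a radius.* Let $d_e$ be the chord lengths and $\rho_0=\max_ed_e/2$. For $\rho\ge\rho_0$, replace each marked arc by the minor arc of radius $\rho$ with positive signed area. Let $A(\rho)\ge B$ and $\ell(\rho)$ be the signed area and length of the new curve. We find $\rho\ge\rho_0$ such that

$$A(\rho)\le\pi\rho^2,\qquad \ell(\rho)-A(\rho)/\rho\ge\pi\rho.$$

If $A(\rho_0)\ge\pi\rho_0^2$, continuity gives $\rho$ with $A(\rho)=\pi\rho^2$. Then $\ell(\rho)\ge2\pi\rho$ by the isoperimetric inequality.

Otherwise take $\rho=\rho_0$. The new curve consists of a semicircle and a second curve over the same diameter, whose signed area lies in $(0,\pi\rho^2/2)$. Apply (10) to both with $c=1/\rho$, and use $\psi_{1/\rho}(2\rho)=\pi\rho/2$.

In either case, the equality case of (10) gives

$$B\le\pi\rho^2,\qquad \ell_f+\sum_e\psi_{1/\rho}(d_e)\ge\frac B\rho+\pi\rho.\tag{11}$$

*Step 3: Summation.* Since $|x_e|\le2B\le2\pi\rho^2$ and $\mu\le1/2$, inequality (10) applies to each original marked arc with $c=\mu/\rho$. With (6), its length $s_e$ therefore satisfies

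$$s_e-\frac{\mu|x_e|}\rho\ge\psi_{\mu/\rho}(d_e)\ge R\psi_{1/\rho}(d_e)-\rho\, C(R,\mu).$$

Summing and using (11),

$$\ell_c+R\ell_f\ge\frac{RB+\mu Y}\rho+\rho\big(\pi R-kC(R,\mu)\big).$$

If the last bracket is nonnegative, the AM–GM inequality gives (7). Otherwise (7) is trivial. ■

## Appendix C: Proof of Lemma 3

Write $I=g+\kappa X$, $J=g+bk-\gamma\ell_c$ and $z=X/a$. Then $B\ge a(1-z)$, $Y\ge a|z|$, and

$$I=\frac{\ell_c+(1+\gamma a)\ell_f}a+\kappa a(1+z)-3\kappa+b(k-6),$$

$$J=\Big(\frac1a-\gamma\Big)\ell_c+\Big(\frac1a+\gamma\Big)\ell_f+\kappa a-3\kappa+b(2k-6).$$

All decimals below are evaluations of the displayed closed forms, with $\kappa=1.861209\ldots$ and $\gamma=0.154700\ldots$

*Values of $C$.* Put $u_0=\sqrt{(R^2-1)/(R^2-\mu^2)}$. Integration gives $C(R,\mu)=R\arcsin u_0-\mu^{-1}\arcsin(\mu u_0)$, where the subtracted term is $u_0$ if $\mu=0$. In particular,

$$C(R_0,0)>0.10459,\quad C(R_0,\tfrac12)<0.11690,\quad C(\tfrac54,\tfrac12)<0.2253,\quad C(1.1,0)<0.05608.$$

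By inspection of the integrand in (6), $C(R,\mu)-C(R,0)$ is nondecreasing in $R$ and convex in $\mu^2$. At $(R_0,\frac12)$ it is below $1/80$. Hence

$$C(R,\mu)\le C(R,0)+\mu^2/20\qquad(1\le R\le R_0,\ 0\le\mu\le\tfrac12).\tag{12}$$

*A criterion for $I\ge0$.* For $z>-1$, put $t=a(1+z)$. Call $G\ge0$ *admissible* if $(1+z)(\ell_c+R\ell_f)^2\ge4\kappa^2aG$ for some $R\in[1,1+\gamma a]$. For such $G$,

$$I\ge2\kappa\sqrt{G/t}+\kappa t-3\kappa+b(k-6).\tag{13}$$

Since $2\sqrt{G/t}+t\ge3G^{1/3}$, we have $I\ge0$ whenever $G\ge T_k:=\big(1-b(k-6)/(3\kappa)\big)^3$. The numbers $T_k$ decrease in $k$, and

$$T_1<1.153,\quad T_7<0.9713,\quad T_8<0.9431,\quad T_9<0.9155,\quad T_{10}<0.889.$$

By (5), the following value is admissible:

$$G_{\rm iso}=0.9068\,(1+z)(1-z+|z|).$$

**Case 1: $z\ge0.28$.** Here $k\ge1$ and $G_{\rm iso}>1.16>T_1$. So $I\ge0$.

**Case 2: $z\le-0.22$.** We show that $J\ge0$. Let

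$$Q(\lambda)=\min_{0<a\le3}\big[\lambda(a^{-1/2}-\gamma a^{1/2})+\kappa a-3\kappa\big].$$

For $0<\lambda\le6$, the bound $\sqrt a\le a/2.24+0.56$ and AM–GM give

$$Q(\lambda)\ge3\Big(\frac{\lambda^2}4\Big(\kappa-\frac{\gamma\lambda}{2.24}\Big)\Big)^{1/3}-0.56\gamma\lambda-3\kappa .$$

Therefore

$$Q(4.25)>-0.192>-4b,\quad Q(4.44)>-0.055>-2b,\quad Q(5.06)>0.370>6b.\tag{14}$$

If $k\ge5$, then (5) gives $\ell\ge2.4\sqrt{\pi a}>4.25\sqrt a$. So $J\ge Q(4.25)+4b>0$.

If $k\le4$, Lemma 2 with $R=5/4$ and $\mu=1/2$ gives $\ell_c+\frac54\ell_f\ge\lambda_k\sqrt a$, where

$$\lambda_k=2\sqrt{1.635\,(3.9269-0.2253k)}.$$

Hence

$$J\ge\lambda_k\sqrt a\,\min\Big\{\frac1a-\gamma,\ \frac45\Big(\frac1a+\gamma\Big)\Big\}+\kappa a-3\kappa+b(2k-6).$$

The right side is concave in $k$, so it suffices to consider $k=0$ and $k=4$. We have $\lambda_0>5.06$ and $\lambda_4>4.44$.

For $a\ge1/(9\gamma)$, the minimum is its first entry, and (14) applies. For $a\le1/(9\gamma)<0.72$, it is the second entry. The derivative in $a$ is then $\kappa-0.4\lambda_ka^{-3/2}(1-\gamma a)<0$. So the right side is at least its value at $a=1/(9\gamma)$, which is positive.

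*Preparation for the remaining cases.* From now on $-0.22<z<0.28$. Put

$$\mu=\min(5|z|,\tfrac12),\qquad V=(1+z)\Big(1-z+\frac{\sqrt3}2\mu|z|\Big).$$

For $1\le R\le\min(R_0,1+\gamma a)$, Lemma 2 shows that

$$G_k=\frac{VR}{\kappa^2}\big(\pi R-kC(R,\mu)\big)\tag{15}$$

is admissible whenever it is nonnegative. We need two estimates:

$$V(1-\mu^2/10)\ge1+0.21z_+^2,\tag{16}$$

$$(1-0.134z_+)^2\,V\ge0.994.\tag{17}$$

For $|z|\le0.1$, we have $V=1-z^2+\frac{5\sqrt3}2z^2(1+z)\ge1+2.89z^2$. Then (16) follows from $(1+2.89z^2)(1-2.5z^2)\ge1+0.31z^2$.

On each of $[-0.22,-0.1]$ and $[0.1,0.28]$, the left side of (16) is concave and the right side is convex. At the four endpoints, in order, the left side exceeds $1.0002$, $1.003$, $1.011$ and $1.049$. This proves (16).

For $z\le0$, (17) follows from (16). For $0\le z\le0.1$, we have $V\ge1+3.33z^2$, so the left side of (17) is at least $1-0.268z+3.24z^2>0.994$. For $0.1\le z\le0.28$, we have $V\ge1+0.274z$, so it is at least $1-0.0735z^2>0.994$.

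**Case 3: $k\le6$.** Take $R=1+\gamma\min(a,1)$. With $G=G_k$, the right side of (13) is concave in $k$ wherever $G_k\ge0$. It therefore suffices to show that $G_6>0$ and that this expression is nonnegative at $k=6$ and at $k=0$.

*The endpoint $k=6$.* Let $\omega(R)=R(\pi R-6C(R,0))$ and $\varphi(R)=\arccos(1/R)$. Then $\omega(R_0)=\kappa^2$ and $\omega'(R)=2R(\pi-6\varphi(R))$. Since $\varphi$ is concave, $\varphi(1+\gamma y)\ge\pi y/6$ for $0\le y\le1$. Integrating,

$$\omega(R)\ge\kappa^2-\pi R_0\gamma(1-a)_+^2\ge\kappa^2\big(1-0.163(1-a)_+^2\big).$$

With (12) and (16), this gives

$$G_6\ge1+0.21z_+^2-0.163\,V(1-a)_+^2 .$$

If $z<0$, then $V\le2$ and $(1-a)_+\le(1-t)_+$. If $z\ge0$, then $V\le(1+z)^2$, and the Cauchy–Schwarz inequality gives

$$0.163\,V(1-a)_+^2\le0.163\big((1-t)_++z\big)^2\le\tfrac34(1-t)_+^2+0.21z^2 .$$

In both cases,

$$G_6\ge1-\tfrac34(1-t)_+^2>0.\tag{18}$$

If $t\ge1$, then $G_6\ge1=T_6$. If $t<1$, then $G_6\ge1-\frac14(4-t)(1-t)^2=\frac14t(3-t)^2$. Either way, $2\sqrt{G_6/t}+t\ge3$, as required.

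*The endpoint $k=0$.* We must show that $2\sqrt\pi R\sqrt{V/t}+\kappa t\ge3\kappa+6b$. The right side is below $5.908$.

Since $\min(a,1)\ge(1-z_+)\min(t,1)$ and $\gamma/R_0<0.134$, we have $R\ge(1+\gamma\min(t,1))(1-0.134z_+)$. By (17), the left side is at least

$$3.534\,\frac{1+\gamma\min(t,1)}{\sqrt t}+\kappa t.$$

For $t\ge1$, AM–GM bounds this below by $3\big(\kappa(1.767R_0)^2\big)^{1/3}>5.93$. For $t\le1$, the inequality $t\ge1.88\sqrt t-0.8836$ and AM–GM bound it below by

$$2\sqrt{3.534\,(3.534\gamma+1.88\kappa)}-0.8836\kappa>5.917.$$

Thus $I\ge0$ in Case 3.

**Case 4: $k\ge7$.** If $a\le0.65$, then

$$J\ge2\sqrt\pi(a^{-1/2}-\gamma a^{1/2})+\kappa a-3\kappa+8b.$$

This expression decreases on $(0,0.65]$ and exceeds $0.012$ at $a=0.65$. So assume $a>0.65$, which gives $1+\gamma a>1.1$.

If $k\ge10$, then $G_{\rm iso}\ge0.9068>T_{10}$. If $|z|\ge0.1$, then $G_{\rm iso}\ge0.9068\cdot1.08>T_7$.

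There remain $k\in\{7,8,9\}$ and $|z|\le0.1$. Take $R=1.1$ in (15). By (12),

$$G_k\ge\frac{1.1}{\kappa^2}(1+2.89z^2)\big(3.4557-k(0.05608+1.25z^2)\big).$$

The right side is concave in $z^2$. Evaluating it at $z^2=0$ and $z^2=0.01$ gives $G_7>0.972$, $G_8>0.949$ and $G_9>0.927$. Each exceeds the corresponding $T_k$, so $I\ge0$. ■

## Appendix D: Proof of Lemma 4

Let $\Phi$ be the left side of (9) minus the right side. We first simplify the family without increasing $\Phi$.

*Step 1: Connected cells.* Split each cell into pieces, namely the closures of the components of its interior. A piece of area $a$ and perimeter $\ell$, in a cell of area $A$, contributes

$$\frac{\ell-3\kappa a}A+\kappa a$$

to $\Phi-\gamma\operatorname{Per}(U)$. Here $\gamma\le1/A\le1/a$.

If $\ell\ge3\kappa a$, this contribution is at least $\gamma\ell$, because $3\gamma<1$. We discard the piece, which raises $\gamma\operatorname{Per}(U)$ by at most $\gamma\ell$.

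If $\ell<3\kappa a$, the contribution is at least $\ell/a+\kappa a-3\kappa$. We then regard the piece as a cell of its own, and discard it too if that quantity is at least $\gamma\ell$.

Every remaining cell satisfies

$$\ell<3\kappa a,\qquad(1-\gamma a)\ell<\kappa a(3-a).$$

The first inequality and $\ell^2\ge4\pi a$ give $a>0.4$. The second gives $a<3$, since $\gamma a\le1$. It also gives $\ell<3\kappa$, since $3(1-\gamma a)-a(3-a)=(a-\sqrt3)^2$.

*Step 2: Holes.* Suppose that a remaining cell had another one inside a hole. Then

$$\ell\ge2\sqrt{0.4\pi}+2\sqrt{\pi(a+0.4)}>5.4.$$

This forces $a>0.9$, and the same bound then gives $\ell>6>3\kappa$, a contradiction.

So all holes are empty, and we fill them. Each cell becomes a simple polygon $D_i$, and no perimeter increases. In $\Phi$ we retain the old areas $a_i\le|D_i|$ as fixed parameters.

*Step 3: Gaps between two cells.* A bounded component of the complement of $D_i\cup D_j$ is bounded by one arc of each polygon. If it contains no other cell, add it to the polygon whose arc is longer, breaking ties arbitrarily. That polygon stays simple, its area grows, and its perimeter does not increase. Also, $\operatorname{Per}(U)$ falls.

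Each such operation removes one component of the complement of $U$. After finitely many operations, every gap between two cells contains a third cell.

*Step 4: Counting contacts.* Orient each $\partial D_i$ counterclockwise. Mark every component of positive length of $\partial D_i\cap\partial D_j$, for all $j\ne i$. Let $k_i$ be the number of marked arcs of $D_i$. The free lengths sum to $\operatorname{Per}(U)$.

Draw a vertex in each polygon and an edge through each contact. This gives a loopless plane multigraph with, say, $n_v$ vertices, $n_e$ edges and $n_c$ components. It has $n_e-n_v+n_c$ bounded faces.

By Step 3, a bounded face with only two edges contains an isolated vertex, so there are at most $n_c$ such faces. Therefore $2n_e\ge3(n_e-n_v+n_c)-n_c$. It follows that $\sum_i(k_i-6)=2n_e-6n_v\le0$. With $g_i$ defined by (8), we obtain $\Phi\ge\sum_ig_i$.

*Step 5: Induction.* We show that $\sum_ig_i\ge0$ for every finite family of simple polygons with disjoint interiors, marked as above, with parameters $0<a_i\le\min(|D_i|,3)$. This claim does not require the property obtained in Step 3. It is trivial for the empty family.

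Deleting $D_i$ turns its contacts into free boundary of its neighbors. The sum therefore decreases by exactly $g_i+bk_i-\gamma\ell_{c,i}$. If this is nonnegative for some $i$, the claim follows by induction.

Otherwise Lemma 3 gives $g_i+\kappa X_i\ge0$ for every $i$. Each contact is traversed once in each direction, so $\sum_iX_i=0$. Hence $\sum_ig_i\ge0$. ■

## Appendix E: Proof of Lemma 5

*Hexagons.* Take the hexagons of a unit-area grid that lie in $\Omega$ at distance at least $1$ from $\partial\Omega$. The rest of $\Omega$ is a frame of bounded width and integer area $O(\sqrt M)$. Rays from the center of $\Omega$ cut it into unit-area cells of bounded perimeter. These contribute $O(\sqrt M)$ to $\Lambda$, which proves the first claim.

*Pooled corners.* Fix $\beta>\beta_*$ and a large integer $q$. Take a grid of regular hexagons of area $H=1+2/q$. At each vertex, cut out the equilateral triangle of area $\beta/q$ whose corners lie on the three incident edges. Its circumradius is $r=(4\beta/(3\sqrt3q))^{1/2}$.

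Each truncated hexagon has area $H-2\beta/q\le1$ and perimeter $2\kappa\sqrt H-6\sqrt3\gamma r$. Orient the grid so that hexagons have a top and a bottom vertex, and associate with each hexagon the triangles at those two vertices. Every triangle is associated with exactly one hexagon.

Keep the hexagons lying in $\Omega$ at distance at least $2$ from $\partial\Omega$. Drop fewer than $q$ of the outermost ones so that their number $n$ is divisible by $q$. Use the $n$ truncated hexagons as cells, and group their $2n$ triangles into $2n/q$ cells of area $\beta$.

This gives $nH$ cells of total area $nH$. Cut the remaining frame into unit-area cells as before, so that there are exactly $M$ cells. As $M\to\infty$, the mean of the $h_m$ tends to

$$\bar h=\frac1H\left(\frac{2\kappa\sqrt H-6\sqrt3\gamma r}{H-2\beta/q}+\frac{6\sqrt3\,r}\beta\right)=2\kappa-6\sqrt3\Big(\gamma-\frac1\beta\Big)r+O(r^2).\tag{19}$$

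Since $\gamma>1/\beta$, we can fix $q$ so that $\bar h<2\kappa$. For this $q$, the ratios $h_m$ are bounded uniformly in $M$, and they take only two values outside the frame. Expanding (4) in $\delta$ proves the second claim. ■

## Appendix F: Proof of Theorem 1

(i) Call a cell *small* if its area is below $1/16$. The relative isoperimetric inequality in a square states that $\operatorname{Per}_\Omega(E)\ge\min(\sqrt{\pi|E|},\sqrt{|\Omega|})$ whenever $|E|\le|\Omega|/2$. A small cell therefore has $h_m\ge4\sqrt\pi$, and

$$h_m-\gamma\operatorname{Per}_\Omega(E_m)\ge(1-\gamma/16)\,4\sqrt\pi>3\kappa.\tag{20}$$

Apply Lemma 4 to the other cells. Their union has perimeter at most $4\sqrt M+\sum_{\rm small}\operatorname{Per}_\Omega(E_m)$. Replacing $\operatorname{Per}$ by $\operatorname{Per}_\Omega$ in their ratios lowers the sum by at most $16\cdot4\sqrt M$.

Add (20) for each small cell and use $\sum_m|E_m|=M$. This gives

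$$\sum_mh_m\ge2\kappa M-(64+4\gamma)\sqrt M\ge2\kappa M-65\sqrt M .$$

Jensen's inequality in (4) yields the stated lower bound. The first part of Lemma 5 gives the matching limit.

(ii) The second part of Lemma 5 gives $\limsup_M\Lambda_M(\beta,\delta)/M\le\bar h\delta/\pi+O(\delta^2)$ with $\bar h<2\kappa$. For small $\delta$, this is below $2\kappa\delta/\pi\le e^{2\kappa\delta/\pi}-1$. ■
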